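# Data Selection Closes the Weak-to-Strong Gap: A Volume Law and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a strong model learns by imitating a weaker one. Earlier theory shows how the two representations determine the gap between this student and its ceiling, and that repeating the imitation through intermediate models cannot remove the gap. That theory draws the finetuning inputs from the test distribution. We determine what squared-loss imitation can achieve when the inputs may be selected. A volume law, valid for every data distribution and for end-to-end finetuning, bounds the total distribution shift needed to reach a given gap. We show that the bound is exact. Under a mild nondegeneracy condition, a chain of least-squares students reaches the ceiling to any accuracy, on a whole family of tasks, from a supervisor barely better than chance. Each round discards at most 1% of the inputs and inspects no label in doing so. For Gaussian representations, we also find the sharp exponent for the amount of unlabeled data required. With a single round, it is the mutual information between the weak model's errors and the strong model's representation.

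## 1 Introduction

If models outgrow the people who train them, their supervision will contain systematic mistakes. Burns et al. (2023) study this situation by finetuning a large model on the predictions of a small one. The student often beats its supervisor, but it stays below its *ceiling*, the performance it would reach with true labels. Their central question is whether this gap can be closed without ground truth. Two remedies leave the training objective unchanged. *Bootstrapping* passes the supervision through intermediate models, and *data selection* chooses the inputs on which each model is trained.

Existing theory describes the gap and suggests that it must remain. Xue et al. (2025) express it through an operator $P_s(I-P_w)$, computed from the two representations without labels. Medvedev et al. (2025) consider a teacher that is optimal for its own features and has error $e$ on a normalized task. They prove that every imitating student, and every chain of such students, has error $\Omega(e^2)$. Neither result says what selection adds or what it costs.

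We answer both questions. Take an orthonormal basis of a $d$-dimensional family of tasks. The weak predictions for these tasks span a parallelepiped of volume less than one, and closing the gap requires restoring that volume. We prove that a round of imitation multiplies the volume by at most $e^{\mathrm{Shift}}$, where $\mathrm{Shift}$ measures how selection changes the second moments of the features. Our main result (Thm. 3.4) shows that this is the only obstruction. Label-free chains attain the resulting trade-off between shift and gap at every point. The known barrier for chains is its zero-shift endpoint, and full recovery has a finite price.

We then study the usual protocol with one round (Thm. 4.1). Here the price of full recovery is $-\frac12\log\det\mathrm{PGR}$, where $\mathrm{PGR}$ is a matrix version of the "performance gap recovered" of Burns et al. The optimal selection makes the weak errors uncorrelated with the strong representation. In a basic example, selecting confident examples has an unbounded price as the gap shrinks, and so does selecting correctly labeled ones.

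Finally, we convert shift into data (Thm. 5.1). For Gaussian representations, each unit of shift multiplies the required pool of inputs by $e$, to leading order in the exponent. When the price is of order $d$, one round needs exponentially many inputs, even if the selector knows every true label. With pools of polynomial size, $\Theta(d/\log d)$ rounds are necessary and sufficient.

## 2 Related Work

Most theory of W2SG explains why a student improves on its teacher. The explanations include misfit (Charikar et al., 2024), expansion (Lang et al., 2024), differences between representations (Xue et al., 2025; Dong et al., 2025), and regularization in random feature models (Medvedev et al., 2025; Wu et al., 2026). Oliveira and Paquette (2026) identify targets for which random feature students attain the quadratic improvement. Li and Cai (2026) study how to weight several supervisors.

Work on data selection looks for reliable weak labels (Lang et al., 2022; Uzunoglu et al., 2026) or for examples containing both easy and hard patterns (Shin et al., 2024). Driss et al. (2026) guide selection with labeled target data. Kolossov et al. (2024) use a weak model to choose inputs that then receive true labels.

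Compared with these works, we assume no true labels and no correctly labeled subpopulation, and our lower bounds cover all selection rules. Our subject is imitation, in which every training label is an unmodified output of the previous model. A user who may edit labels or weights can invert the weak model's known linear map directly, as in two-stage least squares or consistent sampling (Unser and Aldroubi, 1994). We do not claim that identifiability as new.

Several ingredients have precedents. Condition (1) below is a matrix form of the shrinking optimality of Medvedev et al. Lemma A.1 is related to the determinant inequality of Bloomfield and Watson (1975). Imposing moment conditions by a minimal change of distribution is the idea of entropy balancing (Hainmueller, 2012). Moving a vector by many nearby projections is the quantum Zeno effect (Aharonov and Vardi, 1980). The rule that a change of measure costs about $e^{\mathrm{KL}}$ samples appears in Chatterjee and Diaconis (2018).

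## 3 W2SG from a Data Selection Perspective

### 3.1 Preliminaries

**Notation.** Inputs follow a distribution $\mathcal D$. For tuples of functions $F=(f_1,\dots,f_d)$ and $F'$, let $\langle F,F'\rangle_Q$ be the matrix with entries $\mathbb E_Q[f_if'_j]$. We omit the subscript when $Q=\mathcal D$. Write

$$Fa=\sum_i a_if_i,\qquad \|F\|_{\rm op}=\sup_{\|a\|=1}\|Fa\|_{L^2(\mathcal D)},\qquad \operatorname{vol}(F)=\det\langle F,F\rangle^{1/2}.$$

Logarithms are natural, and $\log^+=\max(\log,0)$.

**Models.** The coordinates of the weak and strong representations span finite-dimensional spaces $V_w,V_s\subset L^2(\mathcal D)$. They play the role of the principal representations of Xue et al. Given a task $y$, the weak model outputs $P_wy$, its population ridge fit. Thus $0\preceq P_w\preceq I$, and $P_w$ is a projection when the ridge is zero. Let $P_s$ be the orthogonal projection onto $V_s$.

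**Tasks.** The unknown task lies in a known $d$-dimensional subspace $\mathcal T\subseteq V_s$. This may be all of $V_s$, or the features relevant to one topic. Choose an orthonormal basis $Y=(y_1,\dots,y_d)$ of $\mathcal T$ such that

$$P_wy_i=s_iu_i,\qquad u_1,\dots,u_d\text{ orthonormal}.$$

The $s_i\in[0,1]$ are the singular values of $P_w$ on $\mathcal T$. If $P_w$ is a projection, the weak error on $y_i$ is $1-s_i^2$. Put $F_0=P_wY$ and $U=\operatorname{span}(u_i)$.

**Evaluation.** If training produces the predictions $F$ for the tasks $Y$, its gap is

$$\mathrm{Gap}=\|F-Y\|_{\rm op}.$$

For a linear procedure, $\mathrm{Gap}^2$ is the largest mean squared distance from the ceiling over tasks of unit norm. Ordinary least-squares finetuning has gap $\|P_s(I-P_w)Y\|_{\rm op}$. For $\mathcal T=V_s$, this is the population form of the metric $\|P_s(I-P_w)P_s\|_{\rm op}$ of Xue et al.

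### 3.2 Setting: chains of imitation on selected inputs

**Definition 3.1 (Imitation pipeline).** Round $j=1,\dots,k$ has an input distribution $Q_j$, a finite-dimensional feature space $A_j$, and predictions $F_j$ with entries in $A_j$. We require

$$\langle F_ja,\;F_{j-1}a-F_ja\rangle_{Q_j}\ge0\qquad\text{for all }a\in\mathbb R^d. \tag{1}$$

The pipeline is *least-squares* if $F_j$ is the $Q_j$-orthogonal projection of $F_{j-1}$ onto $A_j$. It is *label-free* if the $A_j$ and $Q_j$ are chosen using only inputs, $\mathcal D$, the representations, $P_w$ and the subspace $\mathcal T$.

The $Q_j$ may be empirical distributions. We assume that linear relations among features that hold $\mathcal D$-almost surely also hold under $Q_j$. A label-free least-squares pipeline is built once and can then be run on any single task.

Condition (1) says that shrinking the student's output would not improve its fit. It holds for ridge regression. It also holds for gradient descent from zero, with step size at most the inverse curvature and any stopping time. In both cases the fit is a $Q_j$-self-adjoint operator between $0$ and $I$.

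It also holds for a deep network finetuned end to end on the $d$ tasks with squared loss. Let $\phi$ be the learned features and $\Theta$ the output layer, with weight decay $\beta\ge0$. Stationarity in $\Theta$ gives $\langle\phi,F_{j-1}-F_j\rangle_{Q_j}=\beta\Theta$, so the left side of (1) equals $\beta\|\Theta a\|^2$.

**Definition 3.2 (Shift).** Let $z$ be a $\mathcal D$-orthonormal basis of $A_j+\operatorname{span}F_{j-1}$, and let $\lambda_i$ be the eigenvalues of $\mathbb E_{Q_j}[zz^\top]$. Define

$$\mathrm{Shift}_j=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$

The shift is zero when $Q_j=\mathcal D$. Section 5 shows that it measures how much data selection consumes.

A *filter* keeps each input $x$ with some probability $\pi(x)$. It is *$\delta$-gentle* if $\pi(x)\ge1-\delta$ for every $x$. Our construction uses the following assumption. The lower bound does not.

**Assumption 3.3.** We have $s_{\min}>0$. There is a $2d$-dimensional space $W$ with $U+\mathcal T\subseteq W\subseteq V_w+V_s$ whose orthonormal basis $z$ satisfies

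$$\kappa:=\inf\bigl\{\mathbb E|z^\top Mz-b|:\ M=M^\top,\ \|M\|_F=1,\ b\in\mathbb R\bigr\}>0 .$$

*Remark.* The first condition is necessary, since a task with $P_wy=0$ gets the same weak labels as $-y$. By compactness, $\kappa>0$ holds whenever no nonzero quadratic form in $z$ is almost surely constant. In particular, it holds whenever $z$ has a density. For Gaussian $z$, we have $\kappa\ge1/7$ in every dimension (App. C.3).

### 3.3 Volume determines the price of closing the gap

**Intuition.** An orthogonal projection cannot enlarge a volume. Least squares on selected inputs is orthogonal under $Q_j$ but oblique under $\mathcal D$, and an oblique projection can. The shift limits how oblique it is. Rotating the predictions is free, because many small projections rotate a vector with almost no loss. So only the missing volume has to be paid for.

**Formalization.** For $0\le\varepsilon<1$, define

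$$\Phi(\varepsilon)=\sum_{i=1}^d\log^+\frac{1-\varepsilon}{s_i}.$$

**Theorem 3.4 (Main result).**

**(a)** Every imitation pipeline with $\mathrm{Gap}\le\varepsilon$ satisfies

$$\sum_j\mathrm{Shift}_j\ \ge\ \Phi(\varepsilon).$$

**(b)** Suppose Assumption 3.3 holds. Let $0<\delta<1$, and let $m\ge\max\{3,\,8\Phi(\varepsilon)/(\kappa\delta)^2\}$ be an integer. There is a label-free least-squares pipeline with $5m+2$ rounds, ending in $V_s$, such that

$$\mathrm{Gap}\le\varepsilon+\frac{12}{m},\qquad\sum_j\mathrm{Shift}_j\le\Phi(\varepsilon).$$

Each $Q_j$ comes from a $\delta$-gentle filter. Each intermediate representation consists of $d$ linear combinations of weak and strong features.

The proof is in App. A. Since $\Phi$ is continuous, the infimum of the total shift needed for any gap $\varepsilon\in(0,1)$ is exactly $\Phi(\varepsilon)$. Part (b) is stated for population fits. By the law of large numbers, sample fits converge to them.

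**The two endpoints.** Without shift, part (a) gives $\mathrm{Gap}\ge1-s_{\min}$. For an unregularized teacher with worst error $e$, this is the barrier $\mathrm{Gap}^2\ge(1-\sqrt{1-e})^2$ for chains. Part (b) shows that unfiltered chains approach it.

At the other end, full recovery costs $\Phi(0)=-\log\operatorname{vol}(F_0)$. For an unregularized teacher and $\mathcal T=V_s$,

$$\Phi(0)=-\tfrac12\log\det\bigl(I-P_s(I-P_w)P_s\bigr).$$

The norm of this overlap operator predicts the gap, and this determinant gives the price of removing it. The price is finite even if the teacher's error is $0.99$ on every task, and we may take $\delta=0.01$.

**Tasks outside the family.** The pipeline in (b), including the weak model, is a linear map of norm at most $1/s_{\min}$. On any task $y$, its root mean squared error is therefore at most $\mathrm{Gap}\cdot\|y\|+(1+1/s_{\min})\operatorname{dist}(y,\mathcal T)$.

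## 4 A Case Study on a Single Round

### 4.1 A general formula

Now let the strong model fit the weak labels directly, by least squares on all of $V_s$. Define

$$E=Y-F_0,\qquad B=P_sE,\qquad G=\langle E-B,\,E-B\rangle .$$

Thus $E$ holds the weak errors, $B=P_s(I-P_w)Y$ is the part that an ordinary student copies, and $G$ measures the part that it avoids. Assume $G\succ0$, so that the student cannot exactly represent the weak prediction for any nonzero task.

Set $\mathrm{PGR}=\langle E,E\rangle^{-1}G$. For $d=1$, this is the fraction of the weak error that ordinary finetuning removes. Finally, define

$$\Psi(\varepsilon)=\min_{\Delta\in V_s^d,\ \|\Delta\|_{\rm op}\le\varepsilon}\ \tfrac12\log\det\bigl(I+G^{-1}\langle B-\Delta,B-\Delta\rangle\bigr).$$

We call the representations *Gaussian* if an orthonormal basis of $V_w+V_s$ has law $\mathcal N(0,I_D)$.

**Theorem 4.1 (The price of one round).** For every $\mathcal D$, a single least-squares round on $V_s$ with $\mathrm{Gap}\le\varepsilon$ has shift at least $\Psi(\varepsilon)$. For Gaussian representations, a label-free reweighting of $\mathcal D$ attains this bound. In particular, full recovery costs

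$$\Psi(0)=-\tfrac12\log\det\mathrm{PGR}.$$

*Remark.* In the Gaussian case, $\Psi(0)$ is the mutual information between $E(x)$ and the strong representation of $x$. The optimal reweighting keeps the features centered Gaussian and makes these two vectors independent. Given the strong representation, the weak label then has conditional mean $y$, and its more likely sign is that of $y$. The same inputs therefore serve consistent nonlinear heads, and classifiers trained on hard labels.

### 4.2 Comparison with standard filters on a toy example

**Example 4.2.** Take $d$ independent copies of the principal features in the toy example of Xue et al. The strong features are $y_i$ and the weak features are $\sqrt\eta\,y_i+\sqrt{1-\eta}\,\xi_i$. Here $0<\eta<1$, and all $y_i,\xi_i$ are independent standard Gaussians. The teacher is unregularized and $\mathcal T=V_s$. Ordinary finetuning has gap $1-\eta$.

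**Corollary 4.3.** In Example 4.2, let $0<\varepsilon<1-\eta$ and $S=\frac{(1-\eta)(1-\varepsilon)}{\eta\varepsilon}$. The least shift that gives $\mathrm{Gap}\le\varepsilon$ in one round is as follows.

| Weights depend on | Least shift, divided by $d$ | At $\eta=0.6,\ \varepsilon=0.1$ |
|---|---|---|
| weak predictions $F_0(x)$ only | $\frac12(S-1-\log S)$ | 1.60 |
| true errors $E(x)$ only | $\frac12(S^{-1}-1+\log S)$ | 0.48 |
| both representations | $\frac12\log\bigl(1+\frac{(1-\eta-\varepsilon)^2}{\eta(1-\eta)}\bigr)$ | 0.16 |

The first row includes every filter based on the weak model's confidence. The second includes an oracle that keeps the most accurate labels. As $\varepsilon\to0$, these costs grow like $1/\varepsilon$ and $\log(1/\varepsilon)$. The optimal cost tends to $\frac12\log(1/\eta)$.

### 4.3 A closer look at the selected inputs

At $\varepsilon=0$, the optimal weight in Example 4.2 is

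$$\frac{dQ}{d\mathcal D}=\eta^{-d/2}\exp\Bigl(\frac1\eta\sum_iy_i(f_i-y_i)\Bigr),\qquad f_i=P_wy_i .$$

The sum is the same for every orthonormal basis of $\mathcal T$, so computing it does not require knowing the task. A weak model usually undershoots the truth, and this weight favors the inputs on which it overshoots. The selected labels still have mean squared error $\eta(1-\eta)$, but the student can no longer predict their errors.

## 5 Closing the Gap with Finite Unlabeled Data

Suppose that round $j$ receives a fresh pool of $N_j\ge n$ inputs from $\mathcal D$. It may train on any weighting of the pool that gives no point more than weight $1/n$. This includes every subset of at least $n$ points. We treat two cases together.

- **(I)** One least-squares round on $V_s$, with $G\succ0$. Put $\mathrm{Price}=\Psi(\varepsilon)$ and $c=\frac12\lambda_{\min}(G)^{1/2}$.
- **(II)** Pipelines with all $A_j\subseteq V_w+V_s$, under Assumption 3.3. Put $\mathrm{Price}=\Phi(\varepsilon)$ and $c=s_{\min}$.

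**Theorem 5.1 (Pool size).** Let the representations be Gaussian, with $n\ge3$ and $n\ge(D+1)^2\log n$.

**(a)** With probability at least $1-k/n$, every such $k$-round pipeline with $\mathrm{Gap}\le\varepsilon$ satisfies

$$\sum_j\log\frac{N_j}n\ \ge\ \Bigl(1-\frac{2D+2}n\Bigr)\mathrm{Price}-2k .$$

The pipeline may be chosen after seeing all the pools and all the true labels.

**(b)** Take $k=1$ in case (I), and $k=5m+2$ with any $m\ge3$ in case (II). There is a label-free pipeline that selects $n$ points per round from pools satisfying

$$\sum_j\log\frac{N_j}n\ \le\ \Bigl(\sqrt{\mathrm{Price}}+\sqrt{2k\log n}\Bigr)^2+3k .$$

With probability at least $1-3k/n$, its gap is at most $\varepsilon+\zeta$ in case (I) and $\varepsilon+12/m+\zeta$ in case (II). Here $\zeta=Ckc^{-3}\sqrt{(D+\log n)/n}$ for an absolute constant $C$, and we assume $\zeta\le1$.

**Corollary 5.2 (Sharp thresholds).** Fix $\varepsilon\in[0,1)$. Let $d\to\infty$ with $D=d^{O(1)}$, $c=\Omega(1)$ and $\mathrm{Price}=\Theta(d)$. Let $n$ be a sufficiently large fixed power of $d$. To reach gap $\varepsilon+o(1)$ with high probability:

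1. The threshold for one round is $\log(N/n)=(1\pm o(1))\Psi(\varepsilon)$.
2. For $k\to\infty$ with $k=o(d/\log d)$, the threshold is $\sum_j\log(N_j/n)=(1\pm o(1))\Phi(\varepsilon)$.
3. With pools of polynomial size, $\Theta(d/\log d)$ rounds are necessary and sufficient.

Bootstrapping alone cannot close the gap, and one round of selection needs exponentially many inputs. Together they close it with polynomially many. The next result extends the exponential cost beyond Gaussian features. It also shows that the dependence on $\Phi/\delta^2$ in Theorem 3.4 is optimal.

**Proposition 5.3.** Consider a pipeline with $\mathrm{Gap}\le\varepsilon$ and all $A_j\subseteq V_w+V_s$, in which $Q_j$ is $\mathcal D$ passed through a filter $\pi_j$.

**(a)** Suppose the features are linear combinations of independent variables with mean $0$ and variance $1$, whose sub-Gaussian norms and densities are at most $K$. Then $\prod_j\mathbb E\pi_j\le e^{-c_K\Phi(\varepsilon)}$, where $c_K>0$ depends only on $K$.

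**(b)** If the representations are Gaussian and the filters are $\delta$-gentle with $\delta\le1/2$, then $k\ge\Phi(\varepsilon)/\delta^2$.

## 6 Conclusion

The gap left by weak supervision depends on the finetuning inputs, and choosing them without labels can remove it. The representations determine the exact price. One round pays for the information that the student has about the teacher's errors. An optimal chain pays only for the volume that the teacher lost, and it can spread that payment over many small steps.

## Impact Statement

This work is theoretical. It shows that small, label-blind deletions can accumulate along a supervision chain and substantially change what the last model learns. Data selection in such chains therefore deserves the same scrutiny as labeling.

## A Main Analysis

### A.1 Notation

We identify a feature space with Euclidean space through a $\mathcal D$-orthonormal basis $z$. Tuples become matrices, and $\langle F,F'\rangle_Q=F^\top\Sigma F'$ with $\Sigma=\mathbb E_Q[zz^\top]$. For a $p\times p$ matrix $\Sigma\succ0$, put

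$$\operatorname{Sh}(\Sigma)=\tfrac12(\operatorname{tr}\Sigma-p-\log\det\Sigma)=\mathrm{KL}\bigl(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I)\bigr).$$

This function is nonnegative and convex. By data processing, it does not increase under restriction to a subspace. A singular $\Sigma$ has infinite shift, so our lower bounds are trivial in that case.

### A.2 Lemmas

**Lemma A.1 (Volume law).** Let $\Sigma\succ0$, and let $F,F'$ be $p\times q$ matrices. If the symmetric part of $F'^\top\Sigma(F-F')$ is positive semidefinite, then

$$\operatorname{vol}(F')\le e^{\operatorname{Sh}(\Sigma)}\operatorname{vol}(F).$$

*Proof.* We may assume that $F'$ has rank $q$. Multiplying $F$ and $F'$ on the right by the same invertible matrix preserves both the hypothesis and the claim. After doing so and rotating coordinates, we may write

$$F'=\begin{pmatrix}I\\0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}A&AX^\top\\XA&XAX^\top+H\end{pmatrix},\qquad A,H\succ0 .$$

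Let $N=F'^\top\Sigma F=A\,(I\ \ X^\top)F$. By hypothesis, its symmetric part $N_0$ satisfies $N_0\succeq A$. Write $N=N_0^{1/2}(I+Z)N_0^{1/2}$ with $Z$ skew-symmetric. The nonzero eigenvalues of $Z$ come in conjugate imaginary pairs, so $\det(I+Z)\ge1$. Hence $\det N\ge\det A$, which means $\det[(I\ \ X^\top)F]\ge1$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$\det(I+X^\top X)\,\det(F^\top F)\ge1. \tag{2}$$

Next, $\operatorname{tr}\Sigma=\operatorname{tr}H+\operatorname{tr}[A(I+X^\top X)]$ and $\det\Sigma=\det A\det H$. Therefore

$$\operatorname{Sh}(\Sigma)=\operatorname{Sh}(H)+\operatorname{Sh}\bigl(A^{1/2}(I+X^\top X)A^{1/2}\bigr)+\tfrac12\log\det(I+X^\top X).$$

The first two terms are nonnegative. With (2), this gives $e^{\operatorname{Sh}(\Sigma)}\operatorname{vol}(F)\ge1=\operatorname{vol}(F')$. ∎

**Lemma A.2 (Decorrelation).** Let $(a_i)$ and $(e_i)$ be orthonormal $d$-tuples with $\langle a_i,e_j\rangle=r_i\mathbf 1_{i=j}$ and $0\le r_i<1$. Let $\Sigma$ have eigenvalue $1-r_i$ on $a_i+e_i$, eigenvalue $1+r_i$ on $a_i-e_i$, and eigenvalue $1$ on the orthogonal complement of these vectors. Then $a_i^\top\Sigma e_j=0$ for all $i,j$, and

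$$\operatorname{Sh}(\Sigma)=-\tfrac12\sum_i\log(1-r_i^2),\qquad\|\Sigma-I\|_F^2\le4\operatorname{Sh}(\Sigma).$$

*Proof.* The vectors $a_i\pm e_i$ are nonzero and mutually orthogonal. So $\Sigma$ is well defined, and the case $i\ne j$ follows. By polarization,

$$4a_i^\top\Sigma e_i=(1-r_i)(2+2r_i)-(1+r_i)(2-2r_i)=0 .$$

The eigenvalues give the formula for the shift. Finally, $\|\Sigma-I\|_F^2=2\sum_i r_i^2$ and $r^2\le-\log(1-r^2)$. ∎

**Lemma A.3 (Gentle filters).** Under Assumption 3.3, every symmetric $\Sigma$ on $W$ with $\|\Sigma-I\|_F\le\kappa\delta/2$ is the second-moment matrix produced by some $\delta$-gentle filter.

*Proof.* Let $\mathcal K=\{\mathbb E[\omega zz^\top]:|\omega|\le1,\ \mathbb E\omega=0\}$. This set is convex. It is also compact, being a continuous image of a weak-* compact subset of $L^\infty$.

Given a symmetric $M$, let $b$ be a median of $z^\top Mz$. Take $\omega=\operatorname{sign}(z^\top Mz-b)$, with its value on ties chosen in $[-1,1]$ so that $\mathbb E\omega=0$. Then

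$$\mathbb E[\omega\,z^\top Mz]=\mathbb E|z^\top Mz-b|\ge\kappa\|M\|_F .$$

By separation, $\mathcal K$ contains the Frobenius ball of radius $\kappa$. So $\Sigma=\mathbb E[(1+\omega)zz^\top]$ for some $\omega$ with $\mathbb E\omega=0$ and $|\omega|\le\delta/2$. The filter $\pi=(1+\omega)/(1+\delta/2)$ takes values in $[1-\delta,1]$ and produces the density $1+\omega$. ∎

**Lemma A.4 (Transport without selection).** Let $U,\mathcal T$ be $d$-dimensional subspaces of a $2d$-dimensional space $W$. Let $J:U\to\mathcal T$ be an isometry, and let $m\ge3$. There are $3m$ orthogonal projections onto $d$-dimensional subspaces of $W$, the last onto $\mathcal T$, whose product on $U$ is within $12/m$ of $J$ in operator norm.

*Proof.* Consider a move of an orthonormal frame $(a_i)$ of the form

$$a_i(t)=\cos(t\varphi_i)\,a_i+\sin(t\varphi_i)\,b_i,\qquad0\le t\le1,\quad 0\le\varphi_i\le\pi .$$

The vectors $b_i$ with $\varphi_i\ne0$ must be orthonormal and orthogonal to the whole frame. Project successively onto $\operatorname{span}(a_i(j/m))$ for $j=1,\dots,m$. This sends $a_i$ to $\cos^m(\varphi_i/m)\,a_i(1)$, and $\cos^m(\varphi_i/m)\ge1-\varphi_i^2/(2m)$. The product is thus a contraction within $\max_i\varphi_i^2/(2m)$ of the isometry $a_i\mapsto a_i(1)$.

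The first move takes the principal vectors of $U$ to those of $\mathcal T$, with angles at most $\pi/2$. It remains to apply an orthogonal map of $\mathcal T$. Every orthogonal map is a product of two symmetric orthogonal maps, since each plane rotation in its normal form is a product of two reflections. A symmetric orthogonal map takes one move: use angle $\pi$ on its $(-1)$-eigenvectors, with the $b_i$ in the orthogonal complement of $\mathcal T$ in $W$.

The three errors sum to at most $(\pi^2/4+2\pi^2)/(2m)<12/m$. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** Keep only the $q$ columns with $s_i<1-\varepsilon$, and denote the restricted tuples by $\bar F_j$. If $q=0$, there is nothing to prove. Condition (1) passes to the restricted tuples. Applying Lemma A.1 in each round gives

$$\operatorname{vol}(\bar F_k)\le\exp\Bigl(\sum_j\mathrm{Shift}_j\Bigr)\prod_{s_i<1-\varepsilon}s_i .$$

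The tuple $\bar F_k$ is within $\varepsilon$ of an orthonormal tuple in operator norm. Its singular values are therefore at least $1-\varepsilon$, and $\operatorname{vol}(\bar F_k)\ge(1-\varepsilon)^q$. Taking logarithms proves (a).

**Part (b).** The first round projects onto $U$ without filtering. It leaves $F_0$ unchanged.

*Amplification.* Complete $(u_i)$ to an orthonormal basis $(u_i,v_i)$ of $W$. Put $\ell_i=\log^+((1-\varepsilon)/s_i)$, and define $\alpha_i\in[0,\pi/2)$ by $\cos\alpha_i=e^{-\ell_i/(2m)}$. Let

$$u_i'=\cos\alpha_i\,u_i+\sin\alpha_i\,v_i,\qquad v_i'=\sin\alpha_i\,u_i-\cos\alpha_i\,v_i,\qquad U'=\operatorname{span}(u'_i).$$

These vectors satisfy

$$u_i=\frac{u_i'}{\cos\alpha_i}-\tan\alpha_i\,v_i,\qquad u_i'=\frac{u_i}{\cos\alpha_i}-\tan\alpha_i\,v_i'. \tag{3}$$

Apply Lemma A.2 to $(u_i')$ and $(v_i)$, for which $r_i=\sin\alpha_i$. Under the resulting $\Sigma$, every $v_i$ is orthogonal to $U'$. By (3), least squares on $U'$ sends $u_i$ to $u_i'/\cos\alpha_i$. Applying the lemma to $(u_i)$ and $(v'_i)$ likewise gives a round on $U$ that sends $u_i'$ to $u_i/\cos\alpha_i$.

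Both matrices have shift $-\sum_i\log\cos\alpha_i=\Phi(\varepsilon)/(2m)$. They therefore satisfy

$$\|\Sigma-I\|_F^2\le2\Phi(\varepsilon)/m\le(\kappa\delta/2)^2,$$

and Lemma A.3 realizes them with $\delta$-gentle filters. Alternate the two rounds $m$ times. The total shift is at most $\Phi(\varepsilon)$. The prediction for $y_i$ becomes $t_iu_i$, where $t_i=s_ie^{\ell_i}\in[1-\varepsilon,1]$.

*Transport.* Apply Lemma A.4 to the isometry $u_i\mapsto y_i$, using $3m$ unfiltered rounds. The predictions end in $\mathcal T$, within $12/m$ of $(t_iy_i)$ in operator norm. A last unfiltered round on $V_s$ leaves them unchanged. Hence $\mathrm{Gap}\le\varepsilon+12/m$, and no choice depended on the task.

Each amplification round has norm at most $s_{\min}^{-1/(2m)}$ on the preceding feature space, and all other rounds are contractions. So every consecutive segment of the pipeline has norm at most $1/s_{\min}$. ∎

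## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.1

Write the student's output as $Y-\Delta$ with $\Delta\in V_s^d$, and let $R=E-\Delta$. Then $R$ is the student's output minus $F_0$. The normal equations say that $R$ is $Q$-orthogonal to $V_s$. Also, $(I-P_s)R=E-B$, so

$$\langle R,R\rangle=G+\langle B-\Delta,B-\Delta\rangle .$$

**Lower bound.** Apply Lemma A.1 with $F'=R$ and $F=(I-P_s)R$. Their difference lies in $V_s$, so the matrix in the hypothesis is zero. We obtain

$$\mathrm{Shift}\ge\tfrac12\log\frac{\det\langle R,R\rangle}{\det G}\ge\Psi(\varepsilon).$$

**Attainment.** Take a minimizing $\Delta$ and set $R=E-\Delta$. This tuple has rank $d$ because $G\succ0$. Choose principal vectors $e_i\in\operatorname{span}R$ and $a_i\in V_s$, so that $P_se_i=r_ia_i$. The numbers $1-r_i^2$ are the eigenvalues of $\langle R,R\rangle^{-1}G$, and they are positive.

Lemma A.2 gives a matrix $\Sigma$ with shift $\Psi(\varepsilon)$ under which $R$ is orthogonal to every $a_i$. A vector of $V_s$ orthogonal to all the $a_i$ is also orthogonal to all the $e_i$, and $\Sigma$ fixes it. So $R$ is $\Sigma$-orthogonal to all of $V_s$.

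Reweight $\mathcal D$ by the density ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,I)$, evaluated at $z(x)$. The least-squares output is then $Y-\Delta$. Taking $\Delta=0$ gives the formula for $\Psi(0)$. ∎

Since $\|R\|_{\rm op}\le2$, this construction also satisfies $1-r_i^2\ge\lambda_{\min}(G)/4$.

### B.2 Proof of Corollary 4.3

Here $B=(1-\eta)Y$ and $G=\eta(1-\eta)I$. Every singular value of $B-\Delta$ is at least $1-\eta-\varepsilon$, with equality for $\Delta=\varepsilon Y$. Theorem 4.1 gives the third row.

The vectors $F_0(x)$ and $E(x)$ are independent and centered, with covariances $\eta I$ and $(1-\eta)I$. A weight that depends on only one of them preserves $\langle F_0,E\rangle_Q=0$ and the law of the other. The normal equations then give

$$Y-F_1=Y\bigl(\langle F_0,F_0\rangle_Q+\langle E,E\rangle_Q\bigr)^{-1}\langle E,E\rangle_Q .$$

If the weight depends on $F_0$, the gap is at most $\varepsilon$ exactly when all eigenvalues of $\langle F_0,F_0\rangle_Q/\eta$ are at least $S$. If it depends on $E$, the condition is that all eigenvalues of $\langle E,E\rangle_Q/(1-\eta)$ are at most $1/S$. Since $S>1$, the shift is smallest when these eigenvalues equal $S$ and $1/S$, respectively. Gaussian reweightings attain both values. ∎

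## C Proofs of the Results in Section 5

### C.1 Lemmas

**Lemma C.1 (A pool limits the shift).** Draw $N\ge n$ points from $\mathcal N(0,I_D)$, with $n$ as in Theorem 5.1. With probability at least $1-1/n$, every weighting with weights at most $1/n$ has a second-moment matrix $\Sigma$ satisfying

$$\Bigl(1-\frac{2D+2}n\Bigr)\operatorname{Sh}(\Sigma)\le\log\frac Nn+2 .$$

*Proof.* These weightings are convex combinations of uniform distributions on $n$-subsets. By convexity, it suffices to treat the subsets.

We use two facts about the Wishart law (Muirhead, 1982, Ch. 3). For real $\nu>D-1$, let $\nu\Sigma$ be standard Wishart with $\nu$ degrees of freedom. First, $\Sigma$ has density

$$Z(\nu)^{-1}e^{-\nu\operatorname{Sh}(\Sigma)}(\det\Sigma)^{-(D+1)/2},$$

where $Z(\nu)$ is the normalizing constant. Second, $\det(\nu\Sigma)$ is distributed as a product of independent $\chi^2_{\nu-i+1}$ variables, $i=1,\dots,D$.

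Let $\nu\ge\nu_0:=2D+2$. We have $\mathbb E\operatorname{tr}\Sigma=D$ and $\mathbb E[1/\chi^2_p]=1/(p-2)$. Jensen's inequality gives

$$-(\log Z)'(\nu)=\mathbb E\operatorname{Sh}(\Sigma)\le\frac12\sum_{i=1}^D\log\frac{\nu}{\nu-i-1}\le\frac{D(D+1)}\nu .$$

For a fixed $n$-subset, it follows that

$$\mathbb E\,e^{(n-\nu_0)\operatorname{Sh}(\Sigma)}=Z(\nu_0)/Z(n)\le n^{D(D+1)} .$$

There are at most $(eN/n)^n$ subsets. By Markov's inequality and a union bound, with probability at least $1-1/n$ they all satisfy

$$(n-\nu_0)\operatorname{Sh}(\Sigma)\le n\log\frac{eN}n+(D^2+D+1)\log n\le n\Bigl(\log\frac Nn+2\Bigr).\qquad∎$$

**Lemma C.2 (A pool supplies the shift).** Let $\Sigma$ have the form in Lemma A.2. Put $L=\operatorname{Sh}(\Sigma)$ and $\log M=(\sqrt L+\sqrt{2\log n})^2$. From $\lceil8nM\rceil$ standard Gaussian points, one can select $n$ that agree with an i.i.d. sample from $\mathcal N(0,\Sigma)$, under a suitable coupling, with probability at least $1-2/n$.

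*Proof.* Let $\rho$ be the density ratio of $Q=\mathcal N(0,\Sigma)$ to $\mathcal N(0,I)$. Under $Q$,

$$\log\rho=L+\sum_i\frac{r_i}2(g_i^2-g_i'^2)$$

for independent standard Gaussians $g_i,g_i'$. For $0\le t\le1$, the inequality $1-t^2r^2\ge(1-r^2)^{t^2}$ gives

$$\mathbb E_Q\,e^{t(\log\rho-L)}=\prod_i(1-t^2r_i^2)^{-1/2}\le e^{t^2L}.$$

Chernoff's bound with $t=\min\{1,\sqrt{2\log n/L}\}$ yields $Q(\rho>M)\le n^{-2}$.

Accept each point with probability $\min(1,\rho/M)$. The acceptance rate is at least $(1-n^{-2})/M\ge1/(2M)$. The law of an accepted point is within $n^{-2}$ of $Q$ in total variation. So the first $n$ accepted points of an infinite stream can be coupled to an i.i.d. sample from $Q$, with failure probability at most $1/n$.

The pool yields at least $4n$ acceptances in expectation. By Chebyshev's inequality, it yields fewer than $n$ with probability at most $1/n$. ∎

### C.2 Proofs of Theorem 5.1 and Corollary 5.2

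**Theorem 5.1(a).** Apply Lemma C.1 to each pool, on the whole space $V_w+V_s$. This bounds $\mathrm{Shift}_j$ simultaneously for all weights and all feature spaces. Sum over $j$, and apply Theorem 4.1 in case (I) or Theorem 3.4(a) in case (II).

**Theorem 5.1(b).** Take the spaces $A_j$ and matrices $\Sigma_j$ from App. B.1 or App. A.3, extended by the identity to $V_w+V_s$. We do not use Lemma A.3, so any $m\ge3$ is allowed. The shifts $L_j=\operatorname{Sh}(\Sigma_j)$ sum to $\mathrm{Price}$. Select the points by Lemma C.2. Then

$$\log(N_j/n)\le\bigl(\sqrt{L_j}+\sqrt{2\log n}\bigr)^2+3, \tag{4}$$

and Minkowski's inequality gives the stated bound on the sum.

Let $\hat\Sigma_j$ be the second-moment matrix of the coupled Gaussian sample. Gaussian covariance concentration (Vershynin, 2018, Thm. 4.6.1) gives, with probability at least $1-1/n$,

$$(1-\gamma)\Sigma_j\preceq\hat\Sigma_j\preceq(1+\gamma)\Sigma_j,\qquad\gamma=C_0\sqrt{(D+\log n)/n}.$$

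The total failure probability is at most $3k/n$. Take $C=8C_0$, so that $\zeta=8k\gamma/c^3\le1$.

Let $\Pi_j$ and $\hat\Pi_j$ be the least-squares projections onto $A_j$ under $\Sigma_j$ and $\hat\Sigma_j$. For any $f$, put $h=\hat\Pi_jf-\Pi_jf$. The two sets of normal equations give

$$h^\top\hat\Sigma_jh=h^\top(\hat\Sigma_j-\Sigma_j)(f-\Pi_jf).$$

Hence $\|h\|_{\Sigma_j}\le\frac{\gamma}{1-\gamma}\|f-\Pi_jf\|_{\Sigma_j}\le2\gamma\|f\|_{\Sigma_j}$. Both constructions have $1-r_i^2\ge c^2$, so $\frac{c^2}2I\preceq\Sigma_j\preceq2I$. It follows that $\|\hat\Pi_j-\Pi_j\|_{\rm op}\le4\gamma/c$. Since $\|F_0\|_{\rm op}\le1$, this settles case (I).

In case (II), expand $\hat\Pi_k\cdots\hat\Pi_1$ around $\Pi_k\cdots\Pi_1$. Each difference $\hat\Pi_j-\Pi_j$ maps into $A_j$. A term with $q$ differences contains at most $q+1$ segments of the population pipeline, each of norm at most $1/c$. The total error is at most

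$$c^{-1}\bigl[(1+4\gamma/c^2)^k-1\bigr]\le8k\gamma/c^3=\zeta .\qquad∎$$

**Corollary 5.2.** Replacing $\varepsilon$ by $\varepsilon+o(1)$ changes either price by $o(d)$. For $\Phi$, this is immediate. For $\Psi$, rescale a minimizing $\Delta$ to have norm at most $\varepsilon$. This moves each singular value of $(B-\Delta)G^{-1/2}$ by $o(1)$, and $t\mapsto\frac12\log(1+t^2)$ is Lipschitz.

For $k\le d$ and $n$ a sufficiently large power of $d$, we have $\zeta=o(1)$. If also $k=o(d/\log d)$, then $k\log n=o(\mathrm{Price})$, and the two bounds of Theorem 5.1 agree to leading order. This proves statements 1 and 2. If $k$ is not of the form $5m+2$, append unfiltered rounds on $V_s$.

For polynomial pools, Theorem 5.1(a) forces $k=\Omega(d/\log d)$. Conversely, $m=\lceil d/\log d\rceil$ makes every $L_j=O(\log d)$, so (4) gives polynomial pools. ∎

### C.3 Proof of Proposition 5.3, and the Gaussian value of $\kappa$

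**Part (a).** Fix a round and let $L=\mathrm{KL}(Q\|\mathcal D)\le\log(1/\mathbb E\pi)$. Let $\Sigma$ be the second-moment matrix on $V_w+V_s$, with eigenvalues $\lambda_i$. By Theorem 3.4(a), it suffices to show $\operatorname{Sh}(\Sigma)\le C_KL$.

We use two results of Rudelson and Vershynin, with constants depending only on $K$.

- Every $q$-dimensional orthogonal projection of $z$ has density at most $C_1^q$ (2015).
- For symmetric $H$ and $0\le t\le c_1/\|H\|_{\rm op}$, we have $\log\mathbb E\,e^{t(z^\top Hz-\operatorname{tr}H)}\le C_2t^2\|H\|_F^2$ (2013).

Take $C_1\ge1$ and set $\lambda_0=(C_1\sqrt{2\pi e})^{-4}$. Project onto the $q$ eigenvectors with $\lambda_i<\lambda_0$. A Gaussian maximizes entropy for given second moments, so data processing gives

$$L\ge\frac12\sum_{\lambda_i<\lambda_0}\log\frac1{\lambda_i}-q\log(C_1\sqrt{2\pi e})\ge\frac14\sum_{\lambda_i<\lambda_0}\log\frac1{\lambda_i}.$$

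These eigenvalues therefore contribute at most $2L$ to the shift.

Let $H$ have eigenvalue $1-1/\lambda_i$ on each remaining eigenvector, and $0$ on the others. Put $T=\sum_{\lambda_i\ge\lambda_0}(\lambda_i-1)^2/\lambda_i$. Then

$$\mathbb E_Q[z^\top Hz]-\operatorname{tr}H=T,\qquad\|H\|_F^2\le T/\lambda_0,\qquad\|H\|_{\rm op}\le1/\lambda_0 .$$

The variational formula for KL gives $L\ge(t-C_2t^2/\lambda_0)T$. For a small $t>0$ depending only on $K$, this is at least $tT/2$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, the remaining eigenvalues contribute at most $T/2\le L/t$.

**Part (b).** The density $\rho=\pi/\mathbb E\pi$ is at least $1/2$, and its standard deviation is at most $\delta/(2(1-\delta))\le\delta$. For symmetric $M$, we have $\operatorname{Var}(z^\top Mz)=2\|M\|_F^2$. Hence

$$\|\Sigma-I\|_F=\sup_{\|M\|_F=1}\operatorname{Cov}(\rho,z^\top Mz)\le\sqrt2\,\delta .$$

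All eigenvalues of $\Sigma$ are at least $1/2$, and $\lambda-1-\log\lambda\le(\lambda-1)^2$ in that range. Each round thus has shift at most $\delta^2$, and Theorem 3.4(a) finishes the proof. ∎

**The value of $\kappa$.** For $p=z^\top Mz-b$ with $z$ Gaussian, hypercontractivity gives $\|p\|_4\le3\|p\|_2$. Hölder's inequality gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$. So $\|p\|_1\ge\|p\|_2/9\ge\sqrt2\|M\|_F/9$, and $\kappa\ge1/7$.

## D Discussion

The volume law covers learned features, but the constructions use linear heads. They require the task subspace and the unlabeled feature distribution to be known. They also build their own intermediate representations, so a prescribed sequence of pretrained models may cost more.

The lower bounds concern squared-loss imitation of real-valued outputs. Thresholding the labels or adding a confidence loss can violate (1). The bound in Theorem 5.1(a) also requires selected sets that are large compared with the feature dimension. The exact price for cross-entropy students, and for students near the interpolation threshold, remains open.
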